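\documentclass[letterpaper,11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,thmtools,thm-restate,tcolorbox}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{fact}[lemma]{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bigo}{\mathcal{O}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{Cost}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\kCC}{$k$-CC}
\newcommand{\Pivot}{\textsc{Pivot}}
\newcommand{\EP}{\textsc{EvictingPivot}}
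\newcommand{\SG}{\textsc{SeededGreedy}}

\title{Random-Order Correlation $k$-Clustering at Nearly the Offline Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \textbf{correlation $k$-clustering}, a graph must be partitioned into at most $k$ clusters, and we pay for every edge that is cut and every non-edge that lies in a cluster. For vertices arriving online in random order, Derakhshan, Ghasemi, Rajaraman, Wasim, and Wilson gave an $\bigo(\log^4 n)$-competitive algorithm and showed that no constant ratio is possible.

Our main result is an online algorithm with expected cost $(1+\eps)\opt+k\cdot\mathrm{poly}(1/\eps)$ on every graph. More generally, one call to any offline $\alpha$-approximation, plus polynomial time, gives expected cost $(1+\eps)\alpha\,\opt+k\cdot\mathrm{poly}(1/\eps)$. An additive term linear in $k$ is necessary for every constant factor.

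We also determine the best competitive ratio for each value of the optimum. It is $\Theta(\Lambda\log\Lambda)$, where $\Lambda=3+\ln(1+k/\opt)$, and for fixed $\alpha$ and $\eps$ the same algorithm attains it.
\end{abstract}

\section{Introduction}

Correlation clustering, introduced by Bansal, Blum, and Chawla~\cite{BBC}, groups items using only yes-or-no information about which pairs are similar. The items are the vertices of a graph, and the similar pairs are its edges. A partition \emph{disagrees} with the graph on each edge it cuts and on each non-edge it keeps inside a cluster. When every cluster consumes a resource, one may be limited to $k$ of them. Minimizing disagreements under this limit is \textbf{\emph{correlation $k$-clustering}} (\kCC). Offline, the problem has an approximation scheme for fixed $k$~\cite{GG} and a constant-factor approximation for general $k$~\cite{DGRWW}.

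\paragraph{Online Correlation Clustering.}
Suppose that vertices arrive one at a time and each must be assigned to a cluster at once and for good. An adversarial order forces a competitive ratio of $\Omega(n)$~\cite{MSS}. In a uniformly random order, and with no limit on the number of clusters, the \Pivot\ algorithm is $3$-competitive~\cite{ACN}.

Derakhshan, Ghasemi, Rajaraman, Wasim, and Wilson~\cite{DGRWW} began the study of \kCC\ in random order. Their main theorem is that the algorithm \textsc{BalancedPivot} is $\bigo(\log^4 n)$-competitive. They also prove that every online algorithm has ratio $\Omega(\log k)$. The graph behind this lower bound has optimal cost $1$, so it does not say what happens on inputs that cannot be clustered almost perfectly.

\begin{tcolorbox}
\begin{center}
\emph{Can an online algorithm for correlation $k$-clustering approach the offline cost\\ once that cost is large?}
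\end{center}
\end{tcolorbox}

We show that it can, and that the threshold is at $\opt\approx k$. The best competitive ratio tends to $1$ as $\opt/k\to\infty$, and to infinity as $\opt/k\to0$ with $\opt\ge1$.

\subsection{Our Results}

For $q\ge1$, put
\[
\Lambda(q)=3+\ln(1+k/q),\qquad \rho(q)=\Lambda(q)\ln\Lambda(q).
\]
Then $\rho(q)=\bigo(1)$ for $q\ge k$, and $q\rho(q)=\bigo(q+k)$ for all $q$. Hidden constants are absolute, and all arrivals are in uniformly random order.

\paragraph{Lower Bound for Every Optimal Cost.}
Section~\ref{sec:lower} establishes what any online algorithm must lose.

\begin{restatable}{theorem}{lowerthm}\label{thm:lower}
For all integers $k,q\ge1$ there is a disjoint union of cliques with $\opt=q$ on which every online algorithm for \kCC, even a randomized one that knows $n$, has expected cost $\Omega(q\rho(q))$.
\end{restatable}

Taking $q$ to be a small constant fraction of $k$ shows that a guarantee $c\cdot\opt+\beta(k)$ with constant $c$ requires $\beta(k)$ to grow at least linearly.

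\paragraph{Matching the Offline Cost.}
Our main theorem, proved in Section~\ref{sec:main}, says that a linear additive term is enough to recover the offline approximation factor.

\begin{restatable}{theorem}{mainthm}\label{thm:main}
Let $\cA$ be an offline algorithm for \kCC\ whose expected cost is at most $\alpha$ times the optimum, and let $0<\eps\le1/2$. The randomized online algorithm \SG, which is given $n$, calls $\cA$ at most once and otherwise runs in polynomial time. On every graph,
\[
\E[\cost]\le(1+\eps)\,\alpha\cdot\opt+k\cdot\eps^{-\bigo(1)}.
\]
Moreover, $\E[\cost]=\bigo(\rho(\opt))\cdot\opt$ if $1\le\opt\le k$, and the cost is zero if $\opt=0$.
\end{restatable}

With an exact solver, the factor $\bigo(\log^4n)$ of~\cite{DGRWW} becomes $1+\eps$, at the price of an additive term that does not depend on the graph. For fixed $k$, the scheme of~\cite{GG} achieves this in polynomial time. For general $k$, the offline algorithm of~\cite{DGRWW} gives the factor $3.97+\eps$ in polynomial time. The exponent of $1/\eps$ in our proof is large, and we have not tried to optimize it.

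The theorem also improves on~\cite{DGRWW} when no additive term is allowed. For fixed $\alpha$ and $\eps$, its two bounds give ratio $\bigo(\rho(\opt))$ whenever $\opt\ge1$. This matches Theorem~\ref{thm:lower} at every value of $\opt$, and it never exceeds $\bigo(\log k\log\log k)$.

\paragraph{A Deterministic Algorithm.}
\SG\ is built on a simple variant of \Pivot, which we analyze in Section~\ref{sec:evict}.

\begin{restatable}{theorem}{evictthm}\label{thm:evict}
\EP\ is deterministic, runs in polynomial time, and does not need to know $n$. Its cost is zero if $\opt=0$. Otherwise its expected cost is $\bigo(\rho(\opt))\cdot\opt$, which is $\bigo(\opt+k)$.
\end{restatable}

As a consequence, $(1+\eps)k$ clusters suffice for a constant ratio against the best $k$-clustering, with no additive term (Corollary~\ref{cor:aug}).

\subsection{Related Work}

\paragraph{Correlation $k$-clustering.}
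The closest work is~\cite{DGRWW}, and we use several of its ideas. These are the lower bound on the optimum for disjoint cliques, the treatment of pivot clusters as cliques, and the observation that a late pivot rarely has a large cluster. Our hard instances generalize theirs. That paper also proves an $\Omega(\log^2k)$ lower bound for algorithms that never split a clique, and suggests splitting as a way to do better. \EP\ follows this suggestion. Offline, it turns an $\alpha$-approximation for unconstrained correlation clustering into a $(1+2\alpha+\eps)$-approximation for \kCC. Progress on the unconstrained problem, such as the ratios $1.485$~\cite{CCL} and $1.387$~\cite{GS}, therefore carries over to Theorem~\ref{thm:main}.

\paragraph{Sampling and greedy algorithms.}
Mathieu and Schudy~\cite{MS} showed that trying all assignments of a sample, and placing the other vertices greedily in random order, gives additive error $\eps n^2$ for Max-Cut. Summarizing a partition by a small random subset is also standard for dense problems~\cite{GGR,AFKK}. For fixed $k$, the multiplicative guarantees of~\cite{GG,KS} come from treating vertices with a clear best cluster separately. We use all three ideas. Our setting requires extending a single black-box solution, with an error controlled by $\opt$ and $k$. Matching the clusters of two similar partitions was studied by Meil\u{a}~\cite{Meila}.

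\paragraph{Online setting.}
Other ways around the adversarial lower bound are recourse~\cite{CLMP} and an advance sample of the vertices~\cite{LMVWZ,DMN}. Those works do not limit the number of clusters. Our eviction rule resembles that of the Space-Saving algorithm for frequent items~\cite{MAE}, and Lemma~\ref{lem:price} adapts the analysis of greedy $\ell_2$ load balancing~\cite{AAG}.

\section{Technical Overview}

\paragraph{Correlation $k$-clustering.}
The input is a graph $G=(V,E)$ on $n$ vertices, and $N[v]$ is the closed neighborhood of $v$. A \emph{$k$-clustering} of $W\subseteq V$ is a partition of $W$ into $k$ possibly empty parts. Its cost is its number of disagreements with $G[W]$. The least such cost, $\opt(W)$, is monotone in $W$, and $\opt=\opt(V)$. We fix an optimal clustering $(O_1,\dots,O_k)$ of $V$ and put $n_j=|O_j|$.

For two partitions of the same set, $\dist(\cC,\cC')$ counts the pairs that are together in exactly one of them. Thus $|\cost(\cC)-\cost(\cC')|\le\dist(\cC,\cC')\le\cost(\cC)+\cost(\cC')$.

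\paragraph{Random arrivals.}
An arriving vertex reveals only its edges to earlier vertices. In the analysis we generate the order from independent arrival times, and $S_t$ is the set of vertices that arrive by time $t$. The times are exponential with rate $1$ in Sections~\ref{sec:lower} and~\ref{sec:evict}, and uniform on $[0,1]$ in Section~\ref{sec:main}.

\paragraph{\Pivot.}
A vertex adjacent to no earlier pivot becomes a \emph{pivot} and creates a \emph{group}. Any other vertex joins the group of its earliest pivot neighbor.

\subsection{Lower Bound}
We take $k-q$ cliques of size $L=\Theta(\Lambda(q))$ and $2q$ singletons. During a time window of length about $(\ln L)/L$, more than $k$ components are likely to be visible, while the singletons are still hidden among cliques that have shown one vertex. The algorithm must deny $\Omega(q)$ components a cluster of their own, and many of these turn out to be cliques. They receive $\Omega(q\ln L)$ vertices during the window, at an amortized cost of $\Omega(L)$ each.

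\subsection{An Algorithm with the Optimal Ratio}
In \EP, each cluster is owned by one group. Vertices of the remaining groups go to lightly loaded clusters, and a group that becomes twice as large as the smallest owner takes its place. A decision that looks cheap can become expensive when a group grows more than expected. We bound the growth still to come at time $t$ by a deterministic function $\omega(t)$, except for groups whose total contribution is $\bigo(\opt)$ in expectation. Tolerating these exceptions is what replaces $\log k$ by $\log(k/\opt)$.

\subsection{Reaching the Offline Factor}
\SG\ runs \EP\ on a $\delta$-fraction of the vertices, solves this sample offline, and extends the offline solution greedily.

\noindent\textbf{Challenge 1: Overfitting.}
Suppose a clustering of a $p$-fraction of the vertices has cost $c(p)$. If new vertices fit it as well as its own vertices do, then $c'(p)\le2c(p)/p$, so $c(p)/p^2$ does not grow. We prove this approximately, for \emph{every} way of choosing the clustering from the sample. A direct union bound over labelings would lose a factor $\log k$. We avoid it by recording only which vertices of a common neighborhood share a cluster.

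\noindent\textbf{Challenge 2: The sample is already placed.}
Its actual placement and its offline solution both have expected cost $\bigo(\alpha\delta^2\opt+k)$. We can therefore match their clusters so that the difference has little effect on later vertices.

\subsection{Preliminaries: Known Bounds and Concentration Inequalities}

\begin{fact}[\cite{ACN}]\label{fact:pivot}
In random order, the expected cost of the partition into groups is at most $3$ times the cost of any fixed partition.
\end{fact}

\begin{fact}[{\cite[Lemmas 3.1 and 3.4, Section 7.3.4]{DGRWW}}]\label{fact:cliques}
A disjoint union of cliques has an optimal $k$-clustering that splits no clique. Suppose there are more than $k$ cliques, of sizes $x_1\ge x_2\ge\cdots$. Let $s=\sum_{i>k}x_i$, and let $w$ be the unique positive solution of $\sum_i\min\{x_i,w\}=kw$. Then $w>x_k$, and the optimal cost is at least $sw/2$.
\end{fact}

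\begin{fact}\label{fact:ten}
\kCC\ has a deterministic polynomial-time $10$-approximation. It is obtained by applying the deterministic reduction of~\cite[Theorem 1]{DGRWW} to the deterministic $4$-approximation of~\cite{CGW}.
\end{fact}

\begin{fact}[Fourth Moment]\label{fact:fourth}
Let $X$ be a sum of at most $m$ independent centered Bernoulli$(s)$ variables. Expanding $X^4$ gives $\E X^4\le\min\{ms+3m^2s^2,\,m^2\}$. Hence $\E[X^2\ind\{|X|\ge\theta m\}]\le\theta^{-2}$ for every $\theta>0$.
\end{fact}

\begin{fact}[{Maximal Inequality~\cite[Chapter 2]{BLM}}]\label{fact:max}
Let $Y_1,\dots,Y_N$ be independent and centered, each with values in an interval of length $1$. For a fixed finite nonempty $\cF\subseteq[-B,B]^N$, we have $\E\max_{f\in\cF}\sum_vY_vf(v)\le B\sqrt{N\ln|\cF|}$.
\end{fact}

\section{Packing Cliques and Matching Clusters}

We need two deterministic lemmas. The first concerns a set of $k$ cliques that are the largest up to a factor of two.

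\begin{lemma}[Leftover Cliques Are Cheap]\label{lem:left}
Consider disjoint cliques with sizes $x_i$ and optimal $k$-clustering cost $Q$. Choose $k$ of them, with sizes $y_1,\dots,y_k$, and let $U$ index the rest. Suppose $x_i\le2\min_\ell y_\ell$ for all $i\in U$. Then $\sum_{i\in U}x_i^2\le8Q$. Moreover, there are integers $u_\ell\ge0$ with $\sum_\ell u_\ell=\sum_{i\in U}x_i$ and $\sum_\ell u_\ell(u_\ell+y_\ell)\le8Q$.
\end{lemma}

\begin{proof}
Assume $U\neq\emptyset$, take $s$ and $w$ from Fact~\ref{fact:cliques}, and let $W=\sum_{i\in U}x_i$. There are as many unchosen cliques among the $k$ largest as there are chosen cliques outside them. Each of the former is at most twice as large as each of the latter, so $W\le2s$. Also $\min_\ell y_\ell<w$, so $x_i\le2w$ on $U$. Therefore $\sum_{i\in U}x_i^2\le2wW\le8Q$.

By the definition of $w$,
\[
\sum_\ell(w-y_\ell)_+=\sum_{i\in U}\min\{x_i,w\}\ge W/2.
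\]
We can thus choose integers $0\le u_\ell\le\lceil2(w-y_\ell)_+\rceil$ with sum $W$. If $u_\ell>0$, then $u_\ell+y_\ell\le2w-y_\ell+1\le2w$. So the second sum is also at most $2wW$.
\end{proof}

\begin{lemma}[Close Clusterings Can Be Matched]\label{lem:match}
The parts of two $k$-clusterings $\cB,\cC$ of the same set can be paired so that
\[
\sum_{\ell=1}^k|B_\ell\sd C_\ell|\cdot|B_\ell\cup C_\ell|\le16\,\dist(\cB,\cC).
\]
\end{lemma}

\begin{proof}
Let $e(v)=|B\sd C|$, where $B$ and $C$ are the parts containing $v$. Then $\sum_ve(v)=2\dist(\cB,\cC)$. First pair $B$ with $C$ whenever $|B\cap C|>|B\cup C|/2$. No part is used twice, and such a pair contributes at most $2\sum_{v\in B\cap C}e(v)$.

Every vertex of a remaining part $B$ has $e(v)\ge|B|/2$, and likewise for a remaining part $C$. Pair these parts arbitrarily. Each such pair contributes at most $2|B|^2+2|C|^2\le4\sum_{v\in B}e(v)+4\sum_{v\in C}e(v)$. In total, each $e(v)$ is counted at most $8$ times.
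\end{proof}

\section{Lower Bound for Every Optimal Cost}\label{sec:lower}

Let $q$ be at most a sufficiently small constant times $k$, and let $L$ be the least integer with $(k-q)e^{-3L}\le q/8$. Then $L=\Theta(\Lambda(q))$, and we may assume that $L$ exceeds any given constant. The instance consists of $k-q$ \emph{large} cliques of size $L$ and $2q$ singletons. Pairing up the singletons costs $q$. Conversely, among $k+q$ vertices from different components, at least $q$ pairs share a cluster. So $\opt=q$.

Fix an online algorithm. When it places a vertex $v$ that forms a disagreement with an earlier unmarked vertex, we \emph{mark} both $v$ and the earliest such vertex. Let $M$ be the final number of marked pairs. A component is \emph{live} if it has an unmarked arrived vertex. It is \emph{dead} if it has arrived vertices and all of them are marked. Unmarked vertices never disagree with each other, so at most $k$ components are live at any time.

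\begin{lemma}[Marked Pairs]\label{lem:marks}
The algorithm's cost is at least $L(M-q)/2$. At most $2M$ vertices arrive into dead components.
\end{lemma}

\begin{proof}
Let $\{u,v\}$ be a marked pair with $u$ in a large clique. A third vertex $z$ of that clique is adjacent to $v$ exactly when $u$ is. So $z$ is either separated from $u$ or forms a disagreement with $v$. The numbers of disagreements at $u$ and at $v$ therefore sum to at least $L$. Marked pairs are disjoint, and at most $q$ of them consist of two singletons. This gives the first claim.

A vertex that arrives into a component that is not live is either marked at once or makes that component live. Each marking removes at most one live component. So there are at most $k+2M$ such arrivals, and $k+q$ of them are the first of their component.
\end{proof}

\begin{lemma}[Many Large Cliques Are Dead]\label{lem:dead}
Let $D_t$ be the number of dead large cliques at time $t$, and let $\eta=\ln L/(2L)$. Then $\E D_t\ge q/16$ for $3\le t\le3+\eta$.
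\end{lemma}

\begin{proof}
The expected number of components with no arrival is at most $2qe^{-3}+q/8\le q/4$. So with probability at least $1/2$, more than $k+q/2$ components have appeared. The number of large cliques with exactly one arrival is binomial with mean
\[
(k-q)L(e^t-1)e^{-tL}\ge(e^3-1)\cdot\frac{e^{-3}q}{8}\cdot\sqrt L\ge16q.
\]
By Chebyshev's inequality it is at least $4q$ with probability at least $3/4$. Hence, with probability at least $1/4$, the revealed graph has more than $k+q/2$ components and at least $4q$ isolated vertices.

Condition on the revealed history and the algorithm's coins, with this event occurring. This fixes the marks, and at least $q/2$ components are dead. Permuting the identities of the isolated vertices does not change the history. Each of them is therefore a singleton of $G$ with probability at most $2q/4q$. So every dead component is a large clique with probability at least $1/2$.
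\end{proof}

\lowerthm*

\begin{proof}
First let $q$ be small as above. At most $4M/L$ dead cliques have $L/2$ or more arrived vertices. Every other dead large clique receives vertices at rate at least $L/2$. By Lemmas~\ref{lem:marks} and~\ref{lem:dead},
\[
2\E M\ge\int_3^{3+\eta}\frac L2\,\E\Big[D_t-\frac{4M}L\Big]dt\ge\frac{q\ln L}{64}-2\eta\,\E M.
\]
Since $\eta\le1$, we get $\E M\ge q\ln L/256$. The expected cost is then $\Omega(qL\ln L)$.

For all other $q$ we have $\rho(q)=\bigo(1)$, so any instance with $\opt=q$ will do. By Fact~\ref{fact:cliques}, $k$ cliques of size $q$ and one singleton form such an instance.
\end{proof}

\section{Optimal Competitiveness for Every Optimal Cost}\label{sec:evict}

\subsection{The \EP\ Algorithm}

The algorithm runs \Pivot\ and tracks the current size $x_i$ of each group $i$. Each cluster has at most one \emph{owner} group, and a group that owns no cluster is \emph{homeless}. Let $y_\ell$ be the current size of the owner of cluster $\ell$. When a vertex $v$ arrives in group $i$, the algorithm increments $x_i$ and applies the first rule that fits.

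\begin{enumerate}
\item If group $i$ owns a cluster, place $v$ there.
\item If some cluster has no owner, make group $i$ its owner and place $v$ there.
\item Otherwise $v$ is a \emph{guest}. Place it in a cluster $\ell$ minimizing $y_\ell+h_\ell$, where $h_\ell$ is the number of guests placed in $\ell$ so far. Then let $a=\min_\ell y_\ell$. If $x_i\ge2a$, group $i$ \emph{evicts} an owner of size $a$ and becomes the owner of its cluster. We call $a$ the \emph{level} of this eviction.
\end{enumerate}
An eviction changes where future vertices go, and it moves no vertex.

\subsection{Preliminaries: Definitions and Notation}

The sizes $y_\ell$ never decrease, and neither does their minimum. This gives three properties.
\begin{itemize}
\item[(P1)] Between arrivals, homeless groups are smaller than $2\min_\ell y_\ell$. A group that evicts at level $a$ has size exactly $2a$.
\item[(P2)] The levels of successive evictions in one cluster at least double. So do the levels of successive evictions performed by one group.
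\item[(P3)] A group that evicts at level $a$ had size at most $a$ when it last became homeless.
\end{itemize}

Write $q=\opt$. Pivots are pairwise non-adjacent, so an optimal cluster with $m$ pivots contains at least $m-1$ non-edges. Hence there are at most $k+q$ groups. If $q=0$, the algorithm coincides with \Pivot\ and has cost zero. From now on $q\ge1$ and $\Lambda=\Lambda(q)$.

A nonempty $O_j$ is \emph{dirty} if it contains an endpoint of a disagreement of the optimal clustering, and \emph{clean} otherwise. A clean cluster is a clique and a component of $G$. There are at most $2q$ dirty clusters, and together they contain at most $3q$ pivots.

\begin{definition}[Growth Bound]
Let $t_*$ be the least $t\ge0$ with $\sum_{j\text{ clean}}e^{-n_jt}\le4\Lambda q$, and let $\lambda=\ln(7\Lambda)$. Put $\tau(r)=\infty$ for $r\le1$, and
\[
\tau(r)=\frac{\min\{\Lambda,\ \lambda+rt_*\}+6\ln(er)}{r-1}\qquad\text{for }r>1.
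\]
On $(1,\infty)$ this function is continuous and decreases strictly from $\infty$ to $0$. Let $\omega:(0,\infty)\to(1,\infty)$ be its inverse. A group $i$ with final size $m_i$ is \emph{regular} if $m_i\le\omega(t)x_i(t)$ at all times $t$ from its creation on. Let $Z=\sum_{i\text{ irregular}}m_i^2$.
\end{definition}

\begin{definition}[Prices and Weighted Totals]
The \emph{price} $\pi(v)$ of a guest $v$ is the value $y_\ell+h_\ell$ at which it was placed, and $t_v$ is its arrival time. Let $P(t)$ be the total price of the guests up to time $t$. Let $X(t)$ be the sum of the squared levels of the evictions up to time $t$. Let $P_\omega$ and $X_\omega$ be the same sums over all time, with an event at time $t$ weighted by $\omega(t)$. Equivalently,
\begin{equation}\label{eq:layer}
P_\omega=\int_0^\infty P(\tau(r))\,dr,\qquad X_\omega=\int_0^\infty X(\tau(r))\,dr.
\end{equation}
Finally, $Q(t)$ is the optimal $k$-clustering cost of disjoint cliques with sizes $x_i(t)$.
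\end{definition}

\subsection{Analysis of \EP}

\subsubsection{Bounds That Hold for Every Order}

\begin{lemma}[Total Price]\label{lem:price}
At every time $t$, we have $\sum_\ell h_\ell^2\le2P(t)$ and $P(t)\le68(X(t)+Q(t))$.
\end{lemma}

\begin{proof}
The $j$th guest of a cluster has price at least $j$, which gives the first claim. For the second, we build a comparison assignment $f$ of the guests up to time $t$. If the group of $v$ performs an eviction during $[t_v,t]$, let $f(v)$ be the cluster of the first such eviction. The other guests lie in groups that are homeless at time $t$. By (P1), we may distribute them with at most $u_\ell$ in cluster $\ell$, where $u_\ell$ comes from Lemma~\ref{lem:left}.

An eviction of level $a$ in cluster $\ell$ receives at most $2a$ guests, and $y_\ell\le a$ when they are placed. By (P2), the levels in one cluster sum to at most twice the last one. Thus
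\[
\sum_vy_{f(v)}\le2X+8Q,\qquad\sum_\ell|f^{-1}(\ell)|^2\le32X+16Q,
\]
where $y_{f(v)}$ is evaluated when $v$ is placed. Each guest went to a cheapest cluster, so
\[
P\le\sum_vy_{f(v)}+\sum_\ell|f^{-1}(\ell)|\,h_\ell(t)
\le34X+24Q+\tfrac14\sum_\ell h_\ell(t)^2\le34X+24Q+P/2.\qedhere
\]
\end{proof}

\begin{lemma}[Distance from \Pivot]\label{lem:final}
The distance between the output and the partition into groups is $\bigo(Q(\infty)+Z+P_\omega+X_\omega)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:left}, groups that end homeless contain at most $8Q(\infty)$ pairs. Every other pair on which the partitions differ can be charged to a cluster $\ell$ with final owner $i$. Such a pair either lies in group $i$ and is separated, or lies in cluster $\ell$ and meets two groups.

Let $h$ be the final number of guests in $\ell$. Let $a$ and $T$ be the level and time of its last eviction, with $a=T=0$ if there is none. Earlier owners placed at most $2a$ non-guest vertices in $\ell$, by (P2). At most $2a$ vertices of group $i$ lie outside $\ell$, by (P1). So the charge to $\ell$ is at most
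\[
(h+2a)^2+(h+4a)m_i.
\]
Since $\omega\ge1$, the quantities $h^2+a^2$ sum over the clusters to at most $2P_\omega+X_\omega$. If $i$ is irregular, the charge is $\bigo(h^2+a^2+m_i^2)$, which suffices.

Let $i$ be regular. A guest $v$ placed in $\ell$ after $T$ satisfies $m_i\le\omega(t_v)x_i(t_v)\le\omega(t_v)\pi(v)$. If there was an eviction, let $h'$ be the number of guests placed in $\ell$ by time $T$. Since $m_i\le2a\,\omega(T)$,
\[
(h'+4a)m_i\le\omega(T)(h'^2+9a^2)\le2\sum_v\omega(t_v)\pi(v)+9\,\omega(T)a^2,
\]
where $v$ ranges over these $h'$ guests. Summing over the clusters proves the lemma.
\end{proof}

\subsubsection{Bounds on the Growth of Groups}

The next proof begins with a counting version of the survival bound in~\cite[Lemma 7.6]{DGRWW}.

\begin{lemma}[Irregular Groups Are Rare]\label{lem:irregular}
$\E Z\le q$.
\end{lemma}

\begin{proof}
Fix $m\ge2$. Let $V'$ be the union of the dirty clusters and the clean clusters of size $m$. It contains the pivot of every group of final size $m$. By the choice of $t_*$, the number of pivots in $V'$ is always at most
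\[
\min\{k+q,\ 3q+4\Lambda qe^{mt_*}\}\le N:=q\exp\big(\min\{\Lambda,\lambda+mt_*\}\big).
\]

Call a vertex \emph{uncovered} if it is neither a pivot nor adjacent to one. Uncovered vertices have not arrived. When an uncovered $v$ arrives, its final group is the set of vertices of $N[v]$ that were uncovered just before. Let $p_v(t)$ be the probability that, at time $t$, the vertex $v$ is uncovered and $N[v]$ contains at least $m$ uncovered vertices. While this event holds, it ends at rate at least $m$, and it never resumes. So $p_v(t+s)\le e^{-ms}p_v(t)$. The expected number of groups of final size $m$ created after time $s$ is therefore at most
\[
\sum_{v\in V'}\int_s^\infty p_v(t)\,dt\le e^{-ms}\sum_{v\in V'}\int_0^\infty p_v(t)\,dt\le Ne^{-ms}.
\]
The last step holds because $\int_0^\infty p_v$ is at most the probability that $v$ is a pivot.

Now $e^{-ms}$ is the probability that an isolated $m$-clique has its first arrival after $s$. Once a group of final size $m$ is created, its other members arrive after independent exponential delays, just as in such a clique. Given the creation time, the probability that $x_i(t)\le x$ is nondecreasing in that time. Hence, for $1\le x<m$,
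\[
\E\,\big|\{i:m_i=m,\ x_i(t)\le x\}\big|\le N\Pr[\mathrm{Bin}(m,1-e^{-t})\le x]\le N\binom mxe^{-t(m-x)}.
\]
Take $r=m/x$ and $t=\tau(r)$. Then $t(m-x)=x(r-1)\tau(r)\ge\ln(N/q)+6x\ln(er)$. Also $\binom mx\le(er)^x$ and $(er)^x\ge m$. So the expectation is at most $qm^{-5}$.

If group $i$ is irregular, then $m_i/x>\omega(t)$ for some $t$ and $x=x_i(t)$, with $1\le x<m_i$. This means $t>\tau(m_i/x)$, so $x_i(\tau(m_i/x))\le x$. Thus $\E Z\le\sum_{m\ge2}m^2\cdot m\cdot qm^{-5}\le q$.
\end{proof}

\begin{lemma}[Cost of a Prefix]\label{lem:prefix}
For all $t$, we have $\E Q(t)\le4q\min\{1,t\}^2$. For $t<t_*$, we have $\E Q(t)\le4q\min\{1,t\}^2/\Lambda$.
\end{lemma}

\begin{proof}
Let $Q'(t)$ be the cost of the fixed optimal clustering restricted to $S_t$, plus the cost of \Pivot\ on $S_t$. The distance between these two partitions is at most $Q'(t)$, so $Q(t)\le Q'(t)$, as in~\cite[Lemma 7.4]{DGRWW}. Given $S_t$, its order is uniform. Fact~\ref{fact:pivot} then gives $\E Q'(t)\le4q(1-e^{-t})^2$, proving the first claim.

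Let $u$ be the number of clean clusters with no arrival by time $t$. There are at most $k+q-u$ groups at that time, so $Q(t)=0$ unless $u<q$. The variable $u$ is independent of $Q'(t)$, which depends only on arrivals from dirty clusters. For $t<t_*$, it is a sum of independent indicators with mean $\mu>4\Lambda q$. Chebyshev's inequality gives $\Pr[u<q]\le4/\mu\le1/\Lambda$.
\end{proof}

\subsubsection{Upper Bound on Evictions}

For $r\ge2$ we have $\tau(r)=\bigo((\Lambda+\ln r)/r)$, and therefore
\begin{equation}\label{eq:integral}
\int_2^\infty\min\{1,\tau(r)\}^2\,\big(\ln\Lambda+\ln r+\tau(r)\big)\,dr=\bigo(\Lambda\ln\Lambda).
\end{equation}
Indeed, the integrand is $\bigo(\ln\Lambda+\Lambda/r)$ for $r\le\Lambda$, and $\bigo((\Lambda+\ln r)^2r^{-2}\ln r)$ for $r\ge\Lambda$.

\begin{lemma}[Weighted Evictions]\label{lem:evictions}
$\E X_\omega=\bigo(q\Lambda\ln\Lambda)$.
\end{lemma}

\begin{proof}
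Let $t_1=\tau(2)=\bigo(\Lambda)$.

\smallskip\noindent\emph{Evictions after $t_1$.}
These have weight at most $2$. By (P1) and (P2), those performed by irregular groups contribute $\bigo(Z)$. Suppose a regular group $i$ evicts at level $a$ after $t_1$. By (P3), it had size at most $a\le m_i/2$ when it last became homeless. Regularity forces that moment to be at most $t_1$. So the group is homeless at $t_1$, performs only one such eviction, and has $a\le m_i/2\le x_i(t_1)$. By Lemma~\ref{lem:left}, regular groups contribute at most $16Q(t_1)$. The expected total is $\bigo(q)$.

\smallskip\noindent\emph{Evictions by $t_1$.}
Before evicting at level $a$, a homeless group receives a guest at each of the sizes $a,\dots,2a-1$, by (P3). These sizes sum to at least $a^2$. Since $\omega$ decreases, it suffices to charge $\omega(t)x_i$ whenever a homeless group of size $x_i$ receives a guest at a time $t\le t_1$.

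The final size $m_i$ is determined when the group is created, and the group then grows at rate $m_i-x_i(t)\le m_i$. Moreover, $\omega x_im_i\le\omega^2x_i^2$ unless $m_i>\omega x_i$. In that case $i$ is irregular and $\omega x_im_i\le m_i^2$. By Lemma~\ref{lem:left}, the expected charge is at most
\[
t_1\,\E Z+8\int_0^{t_1}\omega(t)^2\,\E Q(t)\,dt.
\]
The first term is $\bigo(q\Lambda)$. Write $\omega(t)^2=\int_0^{\omega(t)}2r\,dr$ and apply Lemma~\ref{lem:prefix}. The integral is then at most
\[
16qt_1+8q\int_2^\infty\min\{1,\tau(r)\}^2\Big(\frac{r\tau(r)}\Lambda+r(\tau(r)-t_*)_+\Big)dr.
\]
Here $r\tau(r)/\Lambda=\bigo(\ln r)$. If $\tau(r)>t_*$, the second term of the minimum defining $\tau$ gives
\[
r(\tau(r)-t_*)\le2\big(\lambda+t_*+6\ln(er)\big)=\bigo(\ln\Lambda+\tau(r)+\ln r).
\]
Now~\eqref{eq:integral} completes the proof.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:evict}}

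\evictthm*

\begin{proof}
By~\eqref{eq:layer} and Lemmas~\ref{lem:price} and~\ref{lem:prefix},
\[
\E P_\omega\le68\,\E X_\omega+272\,q\int_0^\infty\min\{1,\tau(r)\}^2dr.
\]
This is $\bigo(q\Lambda\ln\Lambda)$ by Lemma~\ref{lem:evictions} and~\eqref{eq:integral}. We also have $\E Z\le q$ and $\E Q(\infty)\le4q$. By Lemma~\ref{lem:final}, the output is at expected distance $\bigo(q\Lambda\ln\Lambda)$ from the partition into groups, whose expected cost is at most $3q$.
\end{proof}

\begin{corollary}[Extra Clusters]\label{cor:aug}
For $1\le d\le k$, \EP\ with $k+d$ clusters has expected cost $\bigo(\rho(d))$ times the optimal cost with $k$ clusters.
\end{corollary}

\begin{proof}
Let $q$ be the optimum with $k$ clusters. If $q\le d$, there are at most $k+d$ groups, so the algorithm coincides with \Pivot. Otherwise, apply Theorem~\ref{thm:evict} with $k+d\le2k$ clusters. The optimum there is at most $q$, and differentiation shows that $x\rho(x)$ is increasing. So the expected cost is $\bigo(q\rho(q))$, and $\rho(q)\le\rho(d)$.
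\end{proof}

\section{Nearly Offline Cost for General Graphs}\label{sec:main}

\subsection{The \SG\ Algorithm}

Let $\delta$ be a sufficiently small multiple of $\eps^3$ such that $1/\delta$ is an integer. After each arrival, and before placing the new vertex, we run the algorithm of Fact~\ref{fact:ten} on the revealed graph. An \emph{alarm} sounds the first time it returns a clustering of cost more than $10k$. Besides its output $\cR=(R_1,\dots,R_k)$, the algorithm keeps a \emph{shadow} clustering $\cC=(C_1,\dots,C_k)$ in memory.

\begin{enumerate}
\item Draw $M\sim\mathrm{Bin}(n,\delta)$. Place the first $M$ vertices with \EP.
\item If the alarm has not sounded, set $\cC=\cR$. Otherwise, let $\cC$ be the output of $\cA$ on the revealed graph. Number its parts to minimize $\sum_\ell|R_\ell\sd C_\ell|\cdot|R_\ell\cup C_\ell|$, which is an assignment problem.
\item Add each later vertex to both $R_\ell$ and $C_\ell$, for a single index $\ell$. Before the alarm, take the index chosen by \EP. From the alarm on, take an index that increases $\cost(\cC)$ the least.
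\end{enumerate}

With arrival times uniform on $[0,1]$, the number $|S_\delta|$ is binomial and independent of the order. We may therefore assume that $M=|S_\delta|$, so Step 2 happens at time $\delta$.

\subsection{Preliminaries: Definitions and Notation}

Fix $p\in[\delta,1)$, and let $S=S_p$ and $x_j=|O_j\cap S|$. Let $\cC$ be any $k$-clustering of $S$. It may depend arbitrarily on $S$ and on further randomness. Define
\[
\Phi=\cost(\cC)+\opt,\qquad b(v)=\min_\ell|(N[v]\cap S)\sd C_\ell|,\qquad Y_v=p-\ind\{v\in S\}.
\]
For $v\notin S$, the number $b(v)$ is the least cost of adding $v$ to $\cC$. For $v\in S$, it is at most the number of disagreements at $v$, so $\sum_{v\in S}b(v)\le2\cost(\cC)$. It follows that
\begin{equation}\label{eq:rate}
\frac1{1-p}\sum_{v\notin S}b(v)\le\frac{2\cost(\cC)}p+\frac1{p(1-p)}\sum_{v\in V}Y_vb(v).
\end{equation}

The function $b$ does not depend on how the clusters are numbered. While bounding it, we number them by Lemma~\ref{lem:match}, so that $e_j=|C_j\sd(O_j\cap S)|$ satisfies
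\begin{equation}\label{eq:aligned}
\sum_je_j\max\{e_j,x_j,|C_j|\}\le16\Phi.
\end{equation}
Call $j$ \emph{typical} if $x_j\ge\delta n_j/2$, and let $\Xi=\sum_{j\text{ atypical}}n_j^2$. An atypical $j$ has $|x_j-pn_j|\ge\delta n_j/2$, so Fact~\ref{fact:fourth} gives $\E\Xi\le16k\delta^{-4}$.

\begin{definition}[Light and Heavy Vertices]
Let $\gamma=\delta^6$. For $v\in O_j$, put $D(v)=N[v]\sd O_j$ and $d(v)=|D(v)|$. Then $v\notin D(v)$ and $\sum_vd(v)=2\opt$. The vertex $v$ is \emph{light} if $d(v)\le\gamma n_j$, and \emph{heavy} otherwise. This classification does not depend on $S$ or $\cC$.
\end{definition}

\subsection{Analysis of \SG}

\subsubsection{Bounds on the Cost of a Greedy Step}

The next two lemmas bound the last sum in~\eqref{eq:rate}.

\begin{lemma}[Light Vertices]\label{lem:light}
$\E\sum_{v\text{ light}}Y_vb(v)\le\bigo(\gamma/\delta)\,\E\Phi+\bigo(k\gamma^{-3})$.
\end{lemma}

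\begin{proof}
For each nonempty $O_j$, fix a cluster $C$ minimizing $|(O_j\cap S)\sd C|$, and let $A_j=(O_j\cap S)\sd C$. Then $|A_j|\le e_j$. For light $v\in O_j$, the cost of using this cluster is
\[
b'(v)=|A_j\sd(D(v)\cap S)|=|A_j|+|D(v)\cap S|-2|D(v)\cap A_j|.
\]
By the triangle inequality, $b(v)\le b'(v)\le b(v)+2d(v)$.

\smallskip\noindent\emph{Replacing $b$ by $b'$.}
Suppose $b(v)<b'(v)$, so $b(v)$ is attained at another cluster $C'$. Since $C$ and $C'$ are disjoint, their symmetric differences with $O_j\cap S$ have total size at least $x_j$. The one for $C'$ thus has size at least $x_j/2$. For typical $j$ we get $b(v)\ge x_j/2-d(v)\ge\delta n_j/8$, and hence $b'(v)-b(v)\le(16\gamma/\delta)b(v)$. For atypical $j$ we use $b'(v)-b(v)\le n_j$. As $Y_v<0$ only for $v\in S$,
\[
\sum_{v\text{ light}}Y_v(b(v)-b'(v))\le(32\gamma/\delta)\cost(\cC)+\Xi.
\]

\smallskip\noindent\emph{Bounding the sum for $b'$.}
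The terms $Y_v|D(v)\cap S|$ have mean zero, because $v\notin D(v)$. Let $L_j$ be the sum of $Y_v$ over light $v\in O_j$. Let $L_{ju}$ be the same sum restricted to those $v$ with $u\in D(v)$. The remaining contribution of $O_j$ is
\[
|A_j|L_j-2\sum_{u\in A_j}L_{ju}\le3\gamma e_jn_j+\gamma e_j^2+\frac{L_j^2\,\ind\{|L_j|\ge\gamma n_j\}}\gamma+\frac2{\gamma n_j}\sum_{u\in V}L_{ju}^2.
\]
Here we used $|L_{ju}|\le\gamma n_j+L_{ju}^2/(\gamma n_j)$. We have $e_jn_j\le2e_jx_j/\delta$ for typical $j$, and $e_jn_j\le e_j^2+n_j^2$ otherwise. By~\eqref{eq:aligned}, the first two terms sum over $j$ to $\bigo(\gamma\Phi/\delta+\Xi)$. The third has mean at most $\gamma^{-3}$, by Fact~\ref{fact:fourth}.

Finally, $\E\sum_uL_{ju}^2\le\sum_{v\in O_j\text{ light}}d(v)\le\gamma n_j^2$. So the mean of the fourth term is at most $2\gamma^{-2}$ if $n_j\le\gamma^{-2}$, and at most $2\gamma\sum_{v\in O_j}d(v)$ otherwise. Summing over $j$ proves the lemma.
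\end{proof}

A heavy vertex may have many plausible clusters. We handle these vertices by replacing $\cC$ with a short description.

\begin{lemma}[Heavy Vertices]\label{lem:heavy}
$\E\sum_{v\text{ heavy}}Y_vb(v)\le\bigo(\gamma)\,\E\Phi+\bigo(k\gamma^{-81})$.
\end{lemma}

\begin{proof}
Put $H=1/\gamma$. For each power of two $r$, let $V_r$ consist of the heavy vertices $v$ with $r/2<n_j+d(v)\le r$, where $v\in O_j$. Let $N_r=|V_r|$. Every $v\in V_r$ has $|N[v]|\le r$ and $r\le4Hd(v)$, so
\begin{equation}\label{eq:volume}
\sum_rrN_r\le8\,\opt/\gamma.
\end{equation}

\smallskip\noindent\emph{Truncation.}
We have $b(v)=|N[v]\cap S|+\min_\ell\phi_\ell(v)$, where
\[
\phi_\ell(v)=|C_\ell|-2|N[v]\cap C_\ell|.
\]
The first term can be dropped, since $\E[Y_v|N[v]\cap S|]=-p(1-p)\le0$. For $v\in V_r$, let $f(v)=\min\{Hr,\min_\ell\phi_\ell(v)\}$, which lies in $[-r,Hr]$.

For $v\in O_j$, this truncation loses at most $|C_j|$, and it loses nothing unless $|C_j|>Hn_j$. In that case $e_j\ge|C_j|/2$, so the loss over $O_j$ is at most $n_j|C_j|\le2\gamma e_j|C_j|$. By~\eqref{eq:aligned}, the total loss is $\bigo(\gamma\Phi)$. It remains to bound $\sum_r\sum_{v\in V_r}Y_vf(v)$.

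The scales $r\le H^{40}$ hold at most $kH^{40}$ vertices and contribute at most $kH^{81}$. From now on, $r>H^{40}$.

\smallskip\noindent\emph{Exceptional clusters.}
Let $\Delta_\ell=|x_\ell-pn_\ell|$. Call $\ell$ \emph{exceptional} at scale $r$ if
\[
\min\{|C_\ell|,pn_\ell\}\le(H+3)r\qquad\text{and}\qquad e_\ell+\Delta_\ell>\gamma^2r.
\]
Let $K_r$ be the number of such indices. We claim that
\begin{equation}\label{eq:exceptional}
\E\sum_rK_rr^2=\bigo(H^4\,\E\Phi+kH^{12}).
\end{equation}
An index $\ell$ contributes at most $2r^2$, where $r$ is its largest exceptional scale. If $e_\ell\ge\Delta_\ell$, then $r\le2H^2e_\ell$, and~\eqref{eq:aligned} applies. Otherwise $r\le2H^2\Delta_\ell$ and $pn_\ell\le(H+3)r+2\Delta_\ell\le4H^3\Delta_\ell$. This gives $\Delta_\ell\ge\gamma^4n_\ell$. Fact~\ref{fact:fourth} bounds $\E[\Delta_\ell^2\ind\{\Delta_\ell\ge\gamma^4n_\ell\}]$ by $H^8$, which proves~\eqref{eq:exceptional}.

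Call the scale $r$ \emph{crowded} if $K_r>N_rr^{-3/4}$. At a crowded scale,
\begin{equation}\label{eq:crowded}
HrN_r\le Hr^{-1/4}K_rr^2\le\gamma^9K_rr^2.
\end{equation}

\smallskip\noindent\emph{A sketch at an uncrowded scale.}
Fix $S$ and $\cC$, and suppose that $r$ is not crowded. Call an exceptional $\ell$ \emph{kept} if $|C_\ell|\le(H+3)r$. Form a set $T$ by taking each vertex of the kept clusters independently with probability $r^{-1/2}$. For $v\in V_r$, define $\xi(v),\xi'(v)\ge0$ by
\begin{align*}
\xi(v)^2&=\sum_\ell\big(|N[v]\cap O_\ell\cap S|-p|N[v]\cap O_\ell|\big)^2,\\
\xi'(v)^2&=\sum_{\ell\text{ kept}}\big(\sqrt r\,|N[v]\cap C_\ell\cap T|-|N[v]\cap C_\ell|\big)^2.
\end{align*}
Adding variances over the disjoint clusters gives $\E_S\,\xi(v)\le\sqrt r$ and $\E_T\,\xi'(v)\le r^{3/4}$. Also $\E_T|T|\le(H+3)N_rr^{-1/4}$, and $3(H+3)\le r^{1/20}$. By Markov's inequality, we can fix $T$ with
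\[
|T|\le m:=N_rr^{-1/5}\qquad\text{and}\qquad\sum_{v\in V_r}\xi'(v)\le3N_rr^{3/4}.
\]
Define
\[
\hat\phi_\ell(v)=
\begin{cases}
\lfloor pn_\ell\rfloor-2p\,|N[v]\cap O_\ell|&\text{if $\ell$ is not exceptional},\\
|C_\ell|-2\sqrt r\,|N[v]\cap C_\ell\cap T|&\text{if $\ell$ is kept},\\
\infty&\text{otherwise}.
\end{cases}
\]
The \emph{sketch} $\hat f(v)$ is $\min_\ell\hat\phi_\ell(v)$, clipped to $[-r,Hr]$.

If $\ell$ is kept, then $|\phi_\ell(v)-\hat\phi_\ell(v)|\le2\xi'(v)$. If $e_\ell+\Delta_\ell\le\gamma^2r$, the difference is at most $\gamma^2r+1+2\xi(v)$, because replacing $C_\ell$ by $O_\ell\cap S$ changes $\phi_\ell(v)$ by at most $e_\ell$. For all other $\ell$, both values are at least $Hr$. Hence
\begin{equation}\label{eq:error}
\sum_{v\in V_r}|f(v)-\hat f(v)|\le W_r:=N_r(\gamma^2r+1+6r^{3/4})+2\sum_{v\in V_r}\xi(v).
\end{equation}
The variable $W_r$ is defined for every $S$, and $\E W_r=\bigo(\gamma^2rN_r)$.

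\smallskip\noindent\emph{Counting the sketches.}
Let $\cF_r$ consist of the sketches of all uncrowded outcomes, together with the function obtained when no index is treated as exceptional. This family is not random. If $N_r<r^{3/4}$, an uncrowded outcome has $K_r=0$, so $|\cF_r|=1$. Otherwise $m\ge1$. Let $\Gamma=\bigcup_{v\in V_r}N[v]$, so that $|\Gamma|\le rN_r$. We claim that $\hat f$ is determined by the following data.
\begin{enumerate}
\item[(i)] The minimum of $Hr$ and of the leading terms $\lfloor pn_\ell\rfloor$ and $|C_\ell|$ that occur in the $\hat\phi_\ell$.
\item[(ii)] The exceptional indices $\ell$ for which $O_\ell$ meets $\Gamma$.
\item[(iii)] The pairs $(u,|C_\ell|)$ with $u\in T\cap\Gamma\cap C_\ell$.
\item[(iv)] A spanning forest of the graph on $T\cap\Gamma$ that joins two vertices if they lie in the same $C_\ell$ and in a common $N[v]$ with $v\in V_r$.
\end{enumerate}
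Each $\hat\phi_\ell(v)$ is at most its leading term, with equality if its intersection is empty. So, given (i), we need only the values whose intersection is nonempty. For non-exceptional $\ell$, these are determined by (ii). Two vertices of $N[v]\cap T$ lie in the same cluster exactly when the forest connects them. So (iii) and (iv) determine the values for kept $\ell$, which proves the claim.

Item (i) is an integer in $[0,Hr]$. Each other item is a set of at most $m$ elements from a fixed universe of size at most $N_rr^3$, and so has at most $(eN_rr^3/m)^m$ possible values. Thus $\ln|\cF_r|=\bigo(N_rr^{-1/5}\ln r)$. Since $r^{-1/10}\sqrt{\ln r}=\bigo(r^{-3/40})=\bigo(\gamma^3)$, Fact~\ref{fact:max} gives
\begin{equation}\label{eq:sketchmax}
\E\max_{g\in\cF_r}\sum_{v\in V_r}Y_vg(v)\le Hr\sqrt{N_r\ln|\cF_r|}=\bigo(\gamma^2rN_r).
\end{equation}

\smallskip\noindent\emph{Taking expectations.}
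By~\eqref{eq:crowded} and~\eqref{eq:error}, every outcome, crowded or not, satisfies
\[
\sum_{v\in V_r}Y_vf(v)\le\max_{g\in\cF_r}\sum_{v\in V_r}Y_vg(v)+W_r+2\gamma^9K_rr^2.
\]
Summing over $r$ and applying~\eqref{eq:volume}, \eqref{eq:exceptional} and~\eqref{eq:sketchmax} proves the lemma.
\end{proof}

The factor $1/(1-p)$ in~\eqref{eq:rate} is too large near the end of the input, so we use a cruder bound there.

\begin{lemma}[The Last Arrivals]\label{lem:last}
If $s=1-p\le1/8$, then $\E\sum_{v\notin S}b(v)=\bigo(s^{1/3})(\E\Phi+k)$.
\end{lemma}

\begin{proof}
For $v\in O_j$ we have $b(v)\le d(v)+e_j$. The terms $d(v)$ contribute $2s\,\opt$ in expectation. Let $z=|O_j\setminus S|$ and $\mu=s^{1/3}n_j$. If $z\le\mu$, then $x_j\ge n_j/2$, so $ze_j\le2s^{1/3}x_je_j$. Otherwise we use $ze_j\le s^{1/3}e_j^2+s^{-1/3}z^2$.

When $z>\mu$, we have $z\ge\max\{1,\mu\}$ and $z-sn_j\ge3z/4$. By Fact~\ref{fact:fourth},
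\[
\E[z^2\ind\{z>\mu\}]=\bigo\Big(\frac{\E(z-sn_j)^4}{\max\{1,\mu\}^2}\Big)=\bigo\Big(\frac{s^{2/3}\mu+s^{4/3}\mu^2}{\max\{1,\mu\}^2}\Big)=\bigo(s^{2/3}).
\]
Sum over $j$ and apply~\eqref{eq:aligned}.
\end{proof}

\subsubsection{Upper Bound on the Cost of the Shadow Clustering}

\begin{lemma}[Cost Before the Alarm]\label{lem:alarm}
Let $J$ be the cost of \EP\ on the vertices placed before the alarm. Then $\E J=\bigo(k)$.
\end{lemma}

\begin{proof}
Let $W$ be the vertex set of the longest prefix with $\opt(W)\le10k$. It contains all vertices placed before the alarm. Since $\opt(\cdot)$ is monotone, reordering this prefix does not change $W$. Conditioned on $W$, its order is therefore uniform. \EP\ does not use $n$, so Theorem~\ref{thm:evict} applies to its run on $G[W]$ and bounds the expected cost by $\bigo(k)$.
\end{proof}

\begin{lemma}[The Shadow Keeps Its Approximation Factor]\label{lem:shadow}
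The final shadow clustering has expected cost at most $(1+\bigo(\delta^{1/3}))\,\alpha\,\opt+k\delta^{-\bigo(1)}$.
\end{lemma}

\begin{proof}
For $p\ge\delta$, let $c(p)$ be the cost of the shadow at time $p$, and let $F(p)=\E\max\{c(p),J\}$. If $\cA$ is not called, then $c(\delta)\le J$. Since $\E\,\opt(S_\delta)\le\delta^2\opt$, Lemma~\ref{lem:alarm} gives
\[
F(\delta)\le\alpha\delta^2\opt+\bigo(k).
\]
A vertex placed before the alarm does not change $\max\{c,J\}$. Any later vertex $v$ raises it by at most $b(v)$. A vertex outside $S_p$ arrives at rate $1/(1-p)$. So $F$ is nondecreasing and absolutely continuous, and almost everywhere
\[
F'(p)\le\frac1{1-p}\,\E\sum_{v\notin S_p}b(v).
\]

Put $B=F(1)+\opt$, which bounds $\E\Phi$ at every time. For $\delta\le p\le1-\delta$ we have $p^3(1-p)\ge\delta^4$. By~\eqref{eq:rate} and Lemmas~\ref{lem:light} and~\ref{lem:heavy},
\[
\Big(\frac{F(p)}{p^2}\Big)'\le\delta^{-4}\cdot\bigo\big(\gamma B/\delta+k\gamma^{-81}\big)=\bigo(\delta B)+k\delta^{-\bigo(1)}.
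\]
Integrating gives $F(1-\delta)\le\alpha\,\opt+\bigo(\delta B)+k\delta^{-\bigo(1)}$. By Lemma~\ref{lem:last},
\[
F(1)-F(1-\delta)=\bigo(B+k)\int_0^\delta s^{-2/3}ds=\bigo(\delta^{1/3})(B+k).
\]
Add the two bounds and move the multiple of $F(1)$ to the left.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}

\mainthm*

\begin{proof}
If $\opt\le k$, the alarm never sounds and the output is that of \EP. Theorem~\ref{thm:evict} then gives the last sentence of the statement. For the main bound, we compare the final output $\cR$ with the final shadow $\cC$.

\smallskip\noindent\emph{The difference at time $\delta$.}
Let $R_\ell^0=R_\ell\cap S_\delta$ and $C_\ell^0=C_\ell\cap S_\delta$. Put
\[
m_\ell=|R_\ell\sd C_\ell|=|R^0_\ell\sd C^0_\ell|,\qquad\Psi=\sum_\ell m_\ell\,|R_\ell^0\cup C_\ell^0|\ge\sum_\ell m_\ell^2.
\]
If $\cA$ is not called, then $\Psi=0$. Otherwise, by Lemma~\ref{lem:match}, $\Psi$ is at most $16$ times the total cost of \EP\ and $\cA$ on $G[S_\delta]$. Applying Theorem~\ref{thm:evict} conditionally on $S_\delta$ gives
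\[
\E\Psi=\bigo(\alpha\delta^2\opt+k).
\]
A pair that is together in exactly one of $\cR$ and $\cC$ lies in some $R_\ell\cup C_\ell$ and meets $R_\ell\sd C_\ell$. Hence $\dist(\cR,\cC)\le\Psi+\sum_\ell m_\ell|C_\ell|$. The indices with $|C_\ell|\le8|C_\ell^0|/\delta$ contribute at most $8\Psi/\delta$ to this sum. Let $I$ be the set of the other indices.

\smallskip\noindent\emph{Clusters that grow too fast.}
Let $\Phi=\cost(\cC)+\opt$. Renumber the optimal clusters by Lemma~\ref{lem:match}, now on all of $V$, so that $e_\ell=|C_\ell\sd O_\ell|$ satisfies $\sum_\ell e_\ell\max\{e_\ell,n_\ell\}\le16\Phi$. Typical indices and $\Xi$ refer to the sample $S_\delta$. Each $\ell\in I$ falls into one of three cases.
\begin{itemize}
\item If $|C_\ell|\ge2n_\ell$, then $|C_\ell|^2\le4e_\ell^2$.
\item If $|C_\ell|<2n_\ell$ and $\ell$ is atypical, then $|C_\ell|^2\le4n_\ell^2$, which we charge to $\Xi$.
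\item Otherwise $|C_\ell^0|<\delta n_\ell/4$ while $|O_\ell\cap S_\delta|\ge\delta n_\ell/2$. So $e_\ell\ge\delta n_\ell/4$, and $|C_\ell|^2\le16e_\ell n_\ell/\delta$.
\end{itemize}
Thus $\sum_{\ell\in I}|C_\ell|^2=\bigo(\Phi/\delta+\Xi)$.

\smallskip\noindent\emph{Combining the bounds.}
For $\ell\in I$ we use $m_\ell|C_\ell|\le\delta^{-3/2}m_\ell^2+\delta^{3/2}|C_\ell|^2$. This gives
\[
\E\,\dist(\cR,\cC)=\bigo\big(\delta^{-3/2}\E\Psi+\sqrt\delta\,\E\Phi+\E\Xi\big)
\le\bigo(\sqrt\delta)\big(\alpha\,\opt+\E\,\cost(\cC)\big)+k\delta^{-\bigo(1)}.
\]
Since $\cost(\cR)\le\cost(\cC)+\dist(\cR,\cC)$, Lemma~\ref{lem:shadow} yields
\[
\E\,\cost(\cR)\le(1+\bigo(\delta^{1/3}))\,\alpha\,\opt+k\delta^{-\bigo(1)}.
\]
The theorem follows from the choice $\delta=\Theta(\eps^3)$.
\end{proof}

\end{document}
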